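# Instance-Optimal Learning of Butterfly Matrices from Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A butterfly matrix of size $N$ and rank $r$ is a deep sparse linear network with $O(r^2N\log N)$ weights. Known algorithms learn it from about $r\sqrt N$ products with the matrix and its transpose, and order $\sqrt N$ is unavoidable in the worst case. We study the cost of each individual matrix. We give a polynomial-time algorithm that recovers every nonzero butterfly matrix exactly, without the transpose. Its query count is within a factor $3\log_2^2N$ of that of any transpose-free learner, even one that only has to succeed in an arbitrarily small neighbourhood of the target. For almost all weights, and $r$ a power of two, the query complexity is exactly $r^2(1+\log_2(N/r^2))$, with or without the transpose, and it is attained in near-linear time. Under an incoherence condition, the method extends to approximate butterflies and noisy answers. It then learns oscillatory integral operators with several unknown phases to accuracy $\varepsilon$ from $\operatorname{polylog}(N/\varepsilon)$ queries.

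## 1. Introduction

Learning a linear operator from queries means recovering an unknown $N\times N$ matrix $A$ from the products

$$Ax_1,\ Ax_2,\ \dots,\ Ax_q,$$

where the learner chooses the inputs and wants $q$ to be small. This task appears when one extracts a linear layer from a black box, or learns the solution operator of a differential equation from simulations.

We consider butterfly matrices. They describe fast transforms and oscillatory integral operators [4, 14], and serve as structured layers in neural networks [6]. A butterfly matrix of rank $r$ has $O(r^2N\log N)$ parameters, and a query returns $N$ numbers. One may therefore hope that $O(r^2\log N)$ queries suffice.

The available algorithms use order $r\sqrt N$ queries, including queries to $A^\top$ [14, 16]. Amsel et al. [1, Corollary 2] showed that order $\sqrt N$ is necessary in the worst case, already for $r=1$. This leaves open which butterfly matrices are hard, and whether an efficient algorithm can take advantage of the easy ones. We answer both questions for exact learning from products with $A$.

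### 1.1. Related work

**Butterfly factorization from entries.** When all entries are available, hierarchical algorithms identify the factors of an exact butterfly [24]. Optimality guarantees for butterfly approximation are given in [13, 19].

**Butterfly factorization from queries.** Li et al. [14] and Liu et al. [16] probe the column and row blocks one at a time. For constant rank this takes $O(\sqrt N)$ queries and $O(N^{3/2}\log N)$ operations. As noted in [16], faster constructions require either fast products with submatrices or a smooth phase that can be recovered explicitly [23]. We build nested column spaces from the finest row blocks upwards, as in [16], but we probe all blocks of a level together.

**Other structured families.** Level-by-level recovery with randomized range finding [12] goes back to the peeling method for hierarchical matrices [15]. Multiplying blocks of the input by random scalars in order to separate their contributions is the *tagging* idea of [18]. Exact query complexities of several families are studied in [11], and nearly instance-optimal bounds for sparse approximation in [17]. Operator learning without access to the adjoint is studied in [3].

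### 1.2. Contributions

We attach to each butterfly matrix a number $\rho(A)$, its *crowding*. It measures how many blocks in the same rows have column spaces that meet a common small subspace. We show that crowding is, up to logarithmic factors, the only obstacle to learning.

**Summary.**

1. A polynomial-time algorithm recovers every nonzero butterfly matrix with at most $3r\rho(A)\log_2^2N$ queries (Theorem 3.4). Every learner needs $r\rho(A)$ queries in every neighbourhood of $A$ (Theorem 3.5).
2. For almost all weights, $r^2(1+\log_2(N/r^2))$ nonadaptive queries and $O(r^3N\log^2N)$ operations suffice. With one query fewer, every learner fails almost surely, even if it is adaptive and uses $A^\top$ (Theorem 4.1). We know of no earlier algorithm with $o(\sqrt N)$ queries for generic butterflies.
3. Incoherent approximate butterflies are learned in near-linear time, with a query count that is polylogarithmic in the size and the precision (Theorem 5.2). This covers sums of oscillatory integral operators with separated frequencies (Corollary 5.3).

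Section 2 defines the model, and Sections 3 to 5 treat these three results in order. Section 6 lists what remains open. The longer proofs are in the appendices.

## 2. Problem formulation

### 2.1. Notations

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Dimensions, Gaussian variables and analyticity are taken over $\mathbb F$. Throughout,

$$N=2^L,\qquad r=2^a,\qquad r^2<N,\qquad h=L-a.$$

Indices range over $\{0,\dots,N-1\}$. A dyadic interval $I$ has left and right halves $I_0,I_1$ and parent $I^+$. We write $A_{IJ}$ for a submatrix and $G_J$ for the rows of $G$ indexed by $J$. Column and row spaces are denoted $\operatorname{col}$ and $\operatorname{row}$, and $[M_J]_J$ is a horizontal concatenation. The spectral norm is $\|\cdot\|$, the adjoint is $M^*$, and the pseudoinverse is $M^\dagger$.

### 2.2. Butterfly matrices

**Definition 2.1 (Butterfly matrix).** For $0\le\ell\le h$, a *cell of level $\ell$* is a pair $(I,J)$ of dyadic intervals with $|I|=2^\ell$ and $|J|=N/2^\ell$. The set $\mathcal B_r$ consists of the matrices $A\in\mathbb F^{N\times N}$ such that $\operatorname{rank}A_{IJ}\le r$ for every cell.

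This is the complementary low-rank property of [14]. Each level has $N$ cells, and a row interval of length $2^\ell$ belongs to $2^\ell$ of them. We stop at level $h$ because its cells have only $r$ columns.

The same matrices can be described as networks. Choose a *weight* $T_{IJ}\in\mathbb F^{2r\times r}$ for each cell of level $a<\ell\le h$. Put $F_{IJ}=\mathrm{Id}_r$ at level $a$, and at higher levels put

$$F_{IJ}=\operatorname{diag}(F_{I_0J^+},F_{I_1J^+})\,T_{IJ}.\tag{2.1}$$

The network represents the matrix $A$ with $A_{IJ}=F_{IJ}$ at level $h$. The following fact is standard.

**Lemma 2.2.** *The matrices represented by networks are exactly those of $\mathcal B_r$. In a network, $\operatorname{col}A_{IJ}\subseteq\operatorname{col}F_{IJ}$ at all levels $\ell\ge a$.*

*Proof.* The block $A_{IJ}$ consists of the rows $I$ of $A_{I^+J_0}$ and $A_{I^+J_1}$. The inclusion therefore follows from (2.1) by downward induction. Cells below level $a$ have fewer than $r$ rows, so $A\in\mathcal B_r$.

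Conversely, given $A\in\mathcal B_r$, take $F_{IJ}=A_{IJ}$ at level $h$. At levels $a<\ell<h$, let $F_{IJ}$ consist of $r$ vectors spanning $\operatorname{col}A_{IJ}$. Weights exist because $\operatorname{col}A_{IJ}\subseteq\operatorname{col}A_{I_0J^+}\oplus\operatorname{col}A_{I_1J^+}$. ∎

### 2.3. Query complexity of an instance

A *learner* chooses queries $x$ adaptively, receives $Ax$, and outputs a matrix. Its choices are Borel functions of a random seed and of earlier answers. It *succeeds* if it outputs $A$. Arithmetic is exact, and queries to $A^\top$ are allowed only where we say so.

A learner tailored to one matrix can confirm its guess with a single random query. A meaningful benchmark for an instance must therefore involve the nearby instances.

**Definition 2.3 (Local query complexity).** For $A\in\mathcal B_r$, let $Q(A)$ be the least $q$ with the following property: there are a neighbourhood $\mathcal N$ of $A$ and a learner with at most $q$ queries that succeeds with probability at least $1/2$ on each matrix of $\mathcal N\cap\mathcal B_r$.

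Both the neighbourhood and the learner may depend on $A$, and running time is unrestricted. Our lower bounds rest on the next lemma, proved in Appendix A.

**Lemma 2.4.** *Let $\mathcal M\subseteq\mathbb F^{N\times N}$ be an analytic submanifold of dimension $D$. Suppose that, for each allowed query, the answer map on $\mathcal M$ has a differential of rank at most $d$ everywhere. If $qd<D$, any learner with at most $q$ queries has success probability zero on almost every matrix of $\mathcal M$.*

## 3. Instance-optimal exact learning

### 3.1. Crowding of column spaces

**Definition 3.1 (Crowding).** The *density* of a finite family $(U_J)_J$ of subspaces of $\mathbb F^n$ is

$$\max_{V\ne\{0\}}\ \frac{\sum_J\dim(U_J\cap V)}{\dim V},$$

where $V$ ranges over subspaces. The *crowding* $\rho(A)$ is the largest density of a family $(\operatorname{col}A_{IJ})_J$, where $I$ is a fixed row interval of some level $\ell<h$ and $(I,J)$ ranges over its cells.

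For a family of lines, the density is the ratio in Edmonds' matroid covering theorem [7]. Every nonzero matrix has $\rho(A)\ge1$.

**Example 3.2.** Cut $A\in\mathcal B_r$ into $r^2$ square *tiles* of side $N/r$, and suppose that all tiles are invertible. Let $\Omega$ be the column interval of a tile, and let $|I|=2^\ell$ with $a\le\ell\le h$. Then $A_{I\Omega}$ has rank $2^\ell$ and consists of $2^\ell/r$ cells. These cells must have rank $r$ and independent column spaces. Summing over the $r$ choices of $\Omega$ gives density at most $r$. Below level $a$, each family has fewer than $r$ members. Hence $\rho(A)\le r$.

At the other extreme, the all-ones matrix has crowding $N/(2r)$.

### 3.2. Separating a sum by random tags

Suppose that we observe random linear combinations of unknown vectors, each lying in a known subspace. The density bounds the number of combinations needed to determine the vectors.

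**Lemma 3.3.** *Let $(U_J)_J$ have density at most $\rho$, and let $\sum_J\dim U_J\le d$ with $d\ge1$. Let the tags $\sigma_{kJ}$ be independent Gaussians. If $t>(1+\rho)\ln d$, then almost surely the map*

$$(u_J)_J\longmapsto\Big(\sum_J\sigma_{kJ}u_J\Big)_{1\le k\le t}\tag{3.1}$$

*is injective on $\prod_JU_J$.*

*Proof.* Let $\mathcal K_t$ be the kernel of (3.1), with $\mathcal K_0=\prod_JU_J$, and let $d_t=\dim\mathcal K_t$. Condition on the first $t$ rows of tags. For a vector $\tau$, define $M(\tau):\mathcal K_t\to\mathbb F^n$ by $M(\tau)u=\sum_J\tau_Ju_J$. Almost surely, the next row $\sigma$ maximizes the rank of $M(\tau)$ over all $\tau$. Let $V$ be the image of $M(\sigma)$.

We use an argument of Flanders [8] to show that $M(\tau)u\in V$ for all $\tau$ and all $u\in\ker M(\sigma)=\mathcal K_{t+1}$. Choose $w_1,\dots,w_k$ whose images under $M(\sigma)$ form a basis of $V$. If $M(\tau)u\notin V$, then for small $\epsilon\ne0$ the vectors

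$$M(\sigma+\epsilon\tau)w_1,\ \dots,\ M(\sigma+\epsilon\tau)w_k,\qquad M(\sigma+\epsilon\tau)(u/\epsilon)=M(\tau)u$$

are independent. This contradicts maximality of the rank.

Taking coordinate vectors for $\tau$ gives $\mathcal K_{t+1}\subseteq\prod_J(U_J\cap V)$. Therefore

$$d_{t+1}\le\rho\dim V=\rho\,(d_t-d_{t+1}).$$

It follows that $d_t\le d\,(\rho/(1+\rho))^t\le d\,e^{-t/(1+\rho)}$, which is less than one for the stated $t$. ∎

### 3.3. The algorithm

The algorithm computes the sketches $Z_{IJ}=A_{IJ}G_J$ of all cells, for a single Gaussian matrix $G$. A sketch reveals the column space of its cell. That space contains the columns of the sketch of the cell's left half, so Lemma 3.3 lets us compute all these half-sketches together.

**Algorithm 1.**

1. Draw a Gaussian $G\in\mathbb F^{N\times r}$ and query its columns. The rows of $AG$ are the sketches of level $0$.
2. For $\ell=0,\dots,h-1$, with $(I,J)$ ranging over the cells of level $\ell$:
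   - For $t=1,2,\dots$, draw Gaussian tags $(\sigma_{tJ})_J$. Query the $r$ columns of the matrix $X_t$ that equals $\sigma_{tJ}G_{J_0}$ on each $J_0$ and zero on each $J_1$. Stop when (3.1) is injective on $\prod_J\operatorname{col}Z_{IJ}$ for every $I$.
   - For each $I$, find the matrices $Z'_{IJ}$ with columns in $\operatorname{col}Z_{IJ}$ that satisfy $\sum_J\sigma_{kJ}Z'_{IJ}=(AX_k)_I$ for all $k\le t$.
   - Use $Z'_{IJ}$ as the rows $I$ of $Z_{I^+J_0}$, and $Z_{IJ}-Z'_{IJ}$ as the rows $I$ of $Z_{I^+J_1}$.
3. Output the matrix whose cells of level $h$ are $Z_{IJ}G_J^{-1}$.

**Theorem 3.4.** *For every nonzero $A\in\mathcal B_r$, Algorithm 1 almost surely outputs $A$, using at most $3r\rho(A)L^2$ queries and $N^{O(1)}$ arithmetic operations. It does not need to know $\rho(A)$.*

*Proof.* Almost surely, $\operatorname{col}(A_{IJ}G_J)=\operatorname{col}A_{IJ}$ for every cell, and $G_J$ is invertible at level $h$. Assume that the sketches of level $\ell$ are correct. The matrices $Z'_{IJ}=A_{IJ_0}G_{J_0}$ satisfy the constraints in step 2, and by the stopping rule they are the only solution. So the sketches of level $\ell+1$ are correct. By induction, so is the output.

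Write $\rho=\rho(A)\ge1$. At level $\ell<h$, each family has total dimension at most $r2^\ell\le N/2$. By Lemma 3.3, the loop almost surely stops with

$$t\le(1+\rho)\ln(N/2)+1\le2\rho\ln N.$$

The number of queries is thus at most $r+2hr\rho\ln N\le3r\rho L^2$. All computations are matrix products and Gaussian eliminations of polynomial size. ∎

### 3.4. A lower bound at every matrix

A crowded subspace $V$ yields many perturbations of $A$ that remain in $\mathcal B_r$, while a query sees only $\dim V$ coordinates of their effect.

**Theorem 3.5.** *Let $A\in\mathcal B_r$ be nonzero.*

1. *There is a linear space $\mathcal T$ with $A+\mathcal T\subseteq\mathcal B_r$ such that any learner with fewer than $r\rho(A)$ queries has success probability zero on almost every matrix of $A+\mathcal T$.*
2. *If $r\rho(A)$ is replaced by $\rho(A)$, one can also require that $\operatorname{rank}B_{IJ}\le\operatorname{rank}A_{IJ}$ for all cells and all $B\in A+\mathcal T$.*

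The proof is in Appendix B. Every neighbourhood of $A$ meets $A+\mathcal T$ in a set of positive measure, so $Q(A)\ge r\rho(A)$. Together with Theorem 3.4, this gives our main result.

**Corollary 3.6 (Instance optimality).** *Algorithm 1 almost surely learns each nonzero $A\in\mathcal B_r$ with at most $3L^2\,Q(A)$ queries.*

**Remark 3.7.** If some cells have rank below $r$, nearby matrices of $\mathcal B_r$ may be harder than $A$ itself. Part 2 gives a benchmark that excludes this effect. Algorithm 1 remains within a factor $3rL^2$ of every local learner that is also told the rank of each cell.

## 4. Query complexity of generic butterflies

When the tiles are invertible, Example 3.2 shows that the column spaces inside a tile are independent. We can then replace the tags by the indicator vectors of the tiles. The resulting number of queries is exactly optimal.

**Theorem 4.1.** *Let $q_0=r^2\big(1+\log_2(N/r^2)\big)$.*

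1. *For Lebesgue-almost all weights in (2.1), every tile of $A$ is invertible.*
2. *A learner with $q_0$ nonadaptive queries and $O(r^3N\log^2N)$ operations recovers, almost surely and in network form, each $A\in\mathcal B_r$ whose tiles are invertible.*
3. *Any learner with fewer than $q_0$ adaptive queries to $A$ and $A^\top$ has success probability zero for almost all weights.*

The proof is in Appendix C. For $r=1$ there is a single tile, so every invertible matrix of $\mathcal B_1$ is learned from $1+\log_2N$ queries.

## 5. Approximate butterflies and noisy answers

### 5.1. Learning under incoherence

Operators from analysis are only approximately butterflies, and the singular values of their cells have no gap. We replace crowding by a quantitative condition.

**Definition 5.1 (Incoherence).** Let $\mu\ge1$. A matrix $A$ is *$(r,\mu,\eta)$-incoherent* if each cell has an orthogonal projector $P_{IJ}$ on $\mathbb F^I$, of rank at most $r$, such that

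$$\|A_{IJ}-P_{IJ}A_{IJ}\|\le\eta\quad\text{for every cell},\qquad\Big\|\sum_JP_{IJ}\Big\|\le\mu\quad\text{for every }I.$$

The projectors are unknown to the learner, and those of different levels need not be related. For $\eta=0$, taking the trace against the projector onto $V$ shows that $\rho(A)\le\mu$.

We make two changes to Algorithm 1. First, we discard small singular values, which keeps the estimated column spaces incoherent. Second, we replace exact elimination by iterative refinement. Each iteration applies a random-sign estimator, as in [5], with fresh randomness, as in the golfing scheme of [10].

For sufficiently large absolute constants $C_1$ and then $C_2$, set

$$\Lambda=\ln(N/\eta),\quad s=\lceil C_1(r+\ln N)\rceil,\quad K=\lceil C_2\mu r\Lambda\rceil,\quad\nu=2\sqrt N\eta,\quad\beta_\ell=2\nu\cdot128^\ell.$$

**Algorithm 2.**

1. Draw $G\in\mathbb F^{N\times s}$ with independent centred Gaussian entries of variance $1/s$, and query its columns. The rows of the answer are the estimates $\hat Z_{IJ}$ of level $0$.
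2. For $\ell=0,\dots,h-1$, let $\hat P_{IJ}$ project onto the left singular vectors of $\hat Z_{IJ}$ with singular values above $\beta_\ell$, keeping at most $r$ of them. For each $i\in\{0,1\}$, start from $H_{IJ}=0$ and repeat the following round $\lceil\log_2(1/\eta)\rceil$ times.
   - Draw independent uniform signs $\sigma_{tJ}$, $1\le t\le K$. Query the matrices $X_t$ equal to $\sigma_{tJ}G_{J_i}$ on each $J_i$ and zero elsewhere. Let $Y_t$ be the answers.
   - Update all cells simultaneously:
   $$H_{IJ}\leftarrow H_{IJ}+\hat P_{IJ}\,\frac1K\sum_{t=1}^K\sigma_{tJ}\Big((Y_t)_I-\sum_{J'}\sigma_{tJ'}H_{IJ'}\Big).$$

   Use the final $H_{IJ}$ as the rows $I$ of $\hat Z_{I^+J_i}$.
3. Output the matrix $\hat A$ whose cells of level $h$ are $\hat Z_{IJ}G_J^\dagger$.

In operation counts, an SVD of size $2r\times s$ is charged the usual $O(r^2s)$.

**Theorem 5.2.** *Let $A$ be $(r,\mu,\eta)$-incoherent, with $\|A\|\le1$ and $0<\eta\le1/2$. Allow the answer to each query $x$ to have an error of norm at most $\eta\|x\|$, chosen without knowledge of later queries. Algorithm 2 makes*

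$$q=O\big(\mu r(r+\Lambda)\Lambda^3\big)$$

*nonadaptive queries and uses $O(qr^2N\log N)$ operations. With probability at least $1-1/N$, it returns a factored matrix $\hat A\in\mathcal B_r$ with*

$$\|A-\hat A\|_F\le8N^8\eta.$$

The proof is in Appendix D.

### 5.2. Application to oscillatory operators

When $\eta$ decays exponentially with the rank, the factor $N^8$ costs only an additive $O(\log N)$ in the rank. This is the case for analytic oscillatory kernels. Write $\mathrm e(z)=\exp(2\pi\mathrm iz)$.

**Corollary 5.3.** *Fix amplitudes $\alpha_1,\dots,\alpha_M$ and real phases $\Phi_1,\dots,\Phi_M$, all real-analytic near $[0,1]^2$. Suppose that, everywhere on $[0,1]^2$,*

$$\partial_x\partial_y\Phi_m\ne0,\qquad\partial_x\Phi_m-\partial_x\Phi_{m'}\notin\mathbb Z\quad(m\ne m').$$

*For $0<\varepsilon\le1/2$, the matrix*

$$A_{jk}=\sum_{m=1}^M\alpha_m(j/N,k/N)\ \mathrm e\big(N\Phi_m(j/N,k/N)\big)$$

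*can be learned to Frobenius error $\varepsilon$, with probability at least $1-1/N$, using $O(\log^9(N/\varepsilon))$ queries and $O(N\log^{12}(N/\varepsilon))$ operations.*

The proof is in Appendix E. The constants depend on the amplitudes and phases. The learner needs upper bounds on these constants and no other knowledge of the kernel.

## 6. Conclusion

The $\sqrt N$ barrier for learning butterflies comes from matrices whose column spaces are crowded. A single efficient algorithm adapts to the crowding of each matrix, and for generic weights the parameter count is attained exactly. Three questions remain.

**Queries to the transpose.** Theorem 4.1 is optimal when $A^\top$ is available, but Corollary 3.6 compares only with learners that query $A$. Instance optimality with both kinds of queries is open.

**Logarithmic factors.** The factor $L^2$ in Corollary 3.6 has one $L$ from the number of levels and one from Lemma 3.3. We do not know whether a constant factor is achievable in polynomial time.

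**Stability.** Sections 3 and 4 assume exact answers. Theorem 5.2 tolerates inverse-polynomial errors, and we have not optimized its exponents. It would be useful to replace $N^8$ by a polylogarithmic factor.

## Appendix A. Proof of Lemma 2.4

By Fubini's theorem, it suffices to fix the seed and show that the Borel set of matrices on which the learner succeeds is null in $\mathcal M$. We may assume that exactly $q$ queries are made. We use induction on $q$, for all manifolds at once.

If $q=0$, the output is a fixed matrix, and a point is null because $D>0$.

If $q\ge1$, the first query is fixed, and its answer is an analytic map on $\mathcal M$. Outside a closed null set this map has locally constant rank. By the constant rank theorem, countably many charts cover the remainder, and in each chart the map is a coordinate projection. Its fibres are analytic submanifolds of dimension at least $D-d>(q-1)d$, and they inherit the rank hypothesis. On a fibre the first answer is constant, so the learner acts as one with $q-1$ queries. The success set is therefore null in each fibre, and Fubini's theorem completes the induction. ∎

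## Appendix B. Proof of Theorem 3.5

**Row spaces.** We first construct spaces $R_{IJ}\subseteq\mathbb F^J$ of dimension exactly $r$ such that

$$\operatorname{row}A_{IJ}\subseteq R_{IJ}\subseteq R_{I^+J_0}\oplus R_{I^+J_1},\tag{B.1}$$

where the second inclusion is required below level $h$. At level $h$, take $R_{IJ}=\mathbb F^J$. At a lower level, the right-hand space has dimension $2r$ and contains $\operatorname{row}A_{IJ}$, whose dimension is at most $r$. An intermediate space of dimension $r$ therefore exists.

**The perturbations.** Choose a level $\ell$, a row interval $I$ and a subspace $V\subseteq\mathbb F^I$ attaining $\rho(A)$. Let $\mathcal T$ consist of the matrices $\Delta$ that vanish outside the rows $I$ and satisfy, for every cell $(I,J)$,

$$\operatorname{col}\Delta_{IJ}\subseteq V\cap\operatorname{col}A_{IJ},\qquad\operatorname{row}\Delta_{IJ}\subseteq R_{IJ}.$$

The blocks can be chosen independently, so

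$$\dim\mathcal T=r\sum_J\dim(V\cap\operatorname{col}A_{IJ})=r\rho(A)\dim V.$$

We check that $A+\Delta\in\mathcal B_r$. Only cells $(I',J')$ with $I'\cap I\ne\emptyset$ are affected.

- Suppose that $I'\subseteq I$. Each column of $\Delta_{I'J'}$ is the restriction to $I'$ of a vector in $\operatorname{col}A_{IJ}$ for some $J\subseteq J'$. It thus lies in $\operatorname{col}A_{I'J'}$, and the rank of the cell does not increase.
- Suppose that $I'\supsetneq I$. Then $J'$ lies inside a single $J$. Each nonzero row of $\Delta_{I'J'}$ is the restriction of a vector in $R_{IJ}$, so it lies in $R_{I'J'}$ by repeated use of (B.1). The rows of $A_{I'J'}$ lie there too, and the rank is at most $\dim R_{I'J'}=r$.

**Counting.** For every $x$, the vector $\Delta x$ lies in $V$, extended by zeros. Each answer map on $A+\mathcal T$ therefore has rank at most $\dim V$. Lemma 2.4 proves part 1.

For part 2, take $R_{IJ}=\operatorname{row}A_{IJ}$ instead. The inclusions (B.1) still hold, and the two cases above show that no rank increases. Since $\dim R_{IJ}\ge1$ whenever $A_{IJ}\ne0$, we have $\dim\mathcal T\ge\rho(A)\dim V$. Lemma 2.4 applies again. ∎

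## Appendix C. Proof of Theorem 4.1

Note that $q_0=r^2(h-a+1)$. Let $\Omega$ range over the $r$ dyadic intervals of length $N/r$.

### C.1. Generic tiles are invertible

Define weights $T^0$ by

$$T^0_{IJ}=\begin{pmatrix}\mathrm{Id}_r\\0\end{pmatrix}\text{ if $J$ is a left half},\qquad T^0_{IJ}=\begin{pmatrix}0\\\mathrm{Id}_r\end{pmatrix}\text{ otherwise}.$$

For these weights, the square matrix $[F_{IJ}]_{J\subseteq\Omega}$ is the identity at level $a$. At each later level it is, up to the order of its columns, the block diagonal of two such matrices from the previous level. It is therefore always a permutation matrix. At level $h$ these matrices are the tiles. The product of the determinants of the tiles is thus a nonzero polynomial in the weights, and its zero set is null.

### C.2. Upper bound

Draw $G$ as in Algorithm 1, and put $Z_{IJ}=A_{IJ}G_J$. Almost surely, $\operatorname{col}Z_{IJ}=\operatorname{col}A_{IJ}$ for every cell. For each $\Omega$, query the following matrices:

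- $G$ with all rows outside $\Omega$ set to zero;
- for each $a\le\ell<h$, $G$ with all rows outside $\bigcup_{J\subseteq\Omega}J_0$ set to zero, where $|J|=N/2^\ell$.

This makes $q_0$ queries. Those of the first kind give all sketches of level $a$.

At level $\ell\ge a$, the matrix $\Psi_{I\Omega}=[Z_{IJ}]_{J\subseteq\Omega}$ is square. It has the same column space as $A_{I\Omega}$, whose rows belong to an invertible tile. Hence $\Psi_{I\Omega}$ is invertible.

For $\ell<h$, write $A_{IJ_0}G_{J_0}=Z_{IJ}\Theta_{IJ}$ with $\Theta_{IJ}\in\mathbb F^{r\times r}$. The rows $I$ of the answer of the second kind equal $\sum_{J\subseteq\Omega}Z_{IJ}\Theta_{IJ}$. Applying $\Psi_{I\Omega}^{-1}$ therefore gives every $\Theta_{IJ}$. The next level follows from the identity, valid for $|I|=2^{\ell+1}$ and $|J|=N/2^\ell$,

$$[Z_{IJ_0}\ \ Z_{IJ_1}]=\operatorname{diag}(Z_{I_0J},Z_{I_1J})\begin{pmatrix}\Theta_{I_0J}&\mathrm{Id}-\Theta_{I_0J}\\\Theta_{I_1J}&\mathrm{Id}-\Theta_{I_1J}\end{pmatrix}.\tag{C.1}$$

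At level $h$ we have $A_{IJ}=Z_{IJ}G_J^{-1}$. Absorbing the matrices $G_J^{-1}$ and the sketches of level $a$ into the adjacent factors gives a network for $A$.

We keep all sketches in the factored form (C.1). It expresses $\Psi_{I\Omega}$ as a product of at most $L+1$ square factors, each block diagonal up to permutations, with blocks of size at most $2r$. The product is invertible, so every block is invertible. Inverting all blocks costs $O(r^3NL)$ operations, and each of the $q_0$ answers is then processed in $O(rNL)$ operations. The total is $O(r^3NL^2)$.

### C.3. Lower bound

Let $D$ be the maximal rank of the differential of the polynomial map from weights to matrices. We show that $D\ge Nq_0$.

Restrict the weights as follows. At levels $a<\ell<h$, fix the identity half of $T^0_{IJ}$ and let the other half vary. At level $h$, let all entries vary. This affine space has dimension

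$$Nr^2(h-a-1)+2Nr^2=Nq_0.$$

Near $T^0$ the tiles are invertible. By Example 3.2 and Lemma 2.2, each $F_{IJ}$ then has rank $r$ and the same column space as $A_{IJ}$.

Suppose that $A$ determines the matrices $F$ of level $\ell-1$, as it does at level $a$. The block diagonal factor in (2.1) is injective, so $A$ determines $\operatorname{col}T_{IJ}$ at level $\ell$. For $\ell<h$ this determines $T_{IJ}$, because a prescribed half of it is the identity. For $\ell=h$, the equation $F_{IJ}=A_{IJ}$ determines $T_{IJ}$ directly. The restricted map is thus injective near $T^0$. By the constant rank theorem its differential is injective somewhere, and so $D\ge Nq_0$.

At almost all weights the full map has rank $D$. Near such a point it is a submersion onto an analytic submanifold of dimension $D$, and preimages of null sets under a submersion are null. A query to $A$ or $A^\top$ returns $N$ numbers. Lemma 2.4 with $d=N$, applied on countably many such neighbourhoods, proves part 3. ∎

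## Appendix D. Proof of Theorem 5.2

We use two standard estimates.

- An $r\times s$ Gaussian matrix with $r\le s$ and entries of variance $1/s$ has all its singular values in $[1/2,3/2]$, except with probability at most $2e^{Cr-cs}$, for absolute constants $c,C>0$. This follows from the net argument of [22, Theorem 5.39], which applies to both fields.
- For fixed $d_1\times d_2$ matrices $B_k$ and independent uniform signs $\epsilon_k$,
$$\Pr\Big(\big\|\textstyle\sum_k\epsilon_kB_k\big\|>u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2}{2\sum_k\|B_k\|_F^2}\Big).\tag{D.1}$$
This is a weaker form of [21, Theorem 1.5].

### D.1. Properties of the sketching matrix

For $C_1$ large enough, the following hold with probability at least $1-1/(2N)$.

- **(G1)** $\|G\|_F\le2\sqrt N$, so that $\eta\|G\|_F\le\nu$.
- **(G2)** At level $h$, $G_JG_J^\dagger=\mathrm{Id}$ and $\|G_J^\dagger\|\le2$.
- **(G3)** For each cell below level $h$ and each $i\in\{0,1\}$, there is $\Theta$ with $\|\Theta\|\le3$ and $P_{IJ}A_{IJ_i}G_{J_i}=P_{IJ}A_{IJ}G_J\Theta$.

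Property (G1) is a chi-square tail bound. For (G3), write $P_{IJ}A_{IJ}=SR$, where $R$ has $r$ orthonormal rows. The columns $J_i$ of $R$ form a matrix $S_iR_i$, where $\|S_i\|\le1$ and $R_i$ has $r$ orthonormal rows. Take $\Theta=(RG_J)^\dagger S_iR_iG_{J_i}$. Then (G2) and (G3) hold as soon as at most $4hN$ Gaussian matrices of size $r\times s$ have their singular values in $[1/2,3/2]$, and a union bound applies. We fix such a $G$ from now on.

### D.2. A norm on rows of cells

Fix a row interval $I$ and omit it from the subscripts. For a family $M=(M_J)_J$ of matrices with rows indexed by $I$, define

$$\|M\|_\mu=\max\Big\{\max_J\|M_J\|,\ \ \mu^{-1/2}\big\|[M_J]_J\big\|\Big\}.$$

This norm has three properties.

- **(N1)** $\|M\|_\mu^2\le\sum_J\|M_J\|_F^2$.
- **(N2)** $\|(M_J\Theta_J)_J\|_\mu\le\|M\|_\mu\max_J\|\Theta_J\|$.
- **(N3)** If $M_J=\Pi_JM_J$ for orthogonal projectors with $\|\sum_J\Pi_J\|\le\kappa^2\mu$ and $\kappa\ge1$, then $\|M\|_\mu\le\kappa\max_J\|M_J\|$.

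The first two are immediate. The third follows from $M_JM_J^*\preceq\|M_J\|^2\Pi_J$.

Let $Z_J=A_{IJ}G_J$. We prove by induction on $\ell$ that, for every $I$ of level $\ell$,

$$\|\hat Z-Z\|_\mu\le\beta_\ell-\nu.\tag{D.2}$$

At level $0$, the error is at most $\eta\|G\|_F\le\nu=\beta_0-\nu$. Now assume (D.2) at a level $\ell<h$, and put

$$\beta=\beta_\ell,\qquad\tilde Z_J=P_JZ_J,\qquad E_J=\hat Z_J-\tilde Z_J.$$

By (N1) and (G1), $\|Z-\tilde Z\|_\mu\le\nu$. Hence $\|E\|_\mu\le\beta$.

### D.3. The estimated spaces are incoherent

Since $\tilde Z_J$ has rank at most $r$, at most $r$ singular values of $\hat Z_J$ exceed $\beta$. Write the corresponding part of the SVD as $\hat Z_JV_J=W_J\Sigma_J$, so that $\hat P_J=W_JW_J^*$. Then

$$W_J=\tilde Z_JV_J\Sigma_J^{-1}+E_JV_J\Sigma_J^{-1}.$$

By (N2), the second family on the right has norm at most $1$. Each member of the first family therefore has spectral norm at most $2$. Its columns lie in the range of $P_J$, so this family has norm at most $2$ by (N3). Thus $\|W\|_\mu\le3$, which gives

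$$\Big\|\sum_J\hat P_J\Big\|\le9\mu.$$

In particular, (N3) applies to the projectors $\hat P_J$ with $\kappa=3$.

### D.4. The discarded part is small

From $(\mathrm{Id}-\hat P_J)\hat Z_J=\hat Z_J(\mathrm{Id}-V_JV_J^*)$ we obtain

$$(\mathrm{Id}-\hat P_J)\tilde Z_J=\tilde Z_J(\mathrm{Id}-V_JV_J^*)-E_JV_JV_J^*+\hat P_JE_J.$$

The first term on the right has spectral norm at most $2\beta$, because $\|\hat Z_J(\mathrm{Id}-V_JV_J^*)\|\le\beta$ and $\|E_J\|\le\beta$. By (N3), (N2) and (N3) respectively, the three families have norms at most $2\beta$, $\beta$ and $3\beta$.

Fix $i\in\{0,1\}$. Put $Z'_J=A_{IJ_i}G_{J_i}$ and $O_J=(\mathrm{Id}-\hat P_J)Z'_J$. By (G3),

$$Z'_J=\tilde Z_J\Theta_J+(\mathrm{Id}-P_J)A_{IJ_i}G_{J_i},\qquad\|\Theta_J\|\le3.$$

Multiply by $\mathrm{Id}-\hat P_J$, and apply (N2) to the first term and (N1) to the second. This yields

$$\|O\|_\mu\le18\beta+\nu.$$

### D.5. Each round contracts the error

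Let $D_J=Z'_J-H_J$. The columns of $H_J$ always lie in the range of $\hat P_J$, so $(\mathrm{Id}-\hat P_J)D_J=O_J$. One round replaces $D_J$ by

$$D_J^{\rm new}=O_J-\hat P_J\Xi_J-\hat P_J\Upsilon_J,\qquad\Xi_J=\frac1K\sum_{t=1}^K\sum_{J'\ne J}\sigma_{tJ}\sigma_{tJ'}D_{J'}.$$

Here $\Upsilon_J$ is a signed average of the errors in the answers, so $\|\Upsilon_J\|\le\eta\|G\|_F\le\nu$.

Condition on everything before the round. For fixed $J$, the products $\sigma_{tJ}\sigma_{tJ'}$ are independent uniform signs. The squared Frobenius norms of their coefficients in $W_J^*\Xi_J$ sum to at most

$$\frac1K\big\|W_J^*[D_{J'}]_{J'}\big\|_F^2\le\frac{r\mu}K\|D\|_\mu^2.$$

By (D.1), we have $\|\hat P_J\Xi_J\|\le\|D\|_\mu/6$, except with probability at most $(r+s)e^{-K/(72r\mu)}$. The whole algorithm involves $2hN\lceil\log_2(1/\eta)\rceil$ such events. For $C_2$ large enough, their failure probabilities sum to at most $1/(2N)$.

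When none fails, (N3) gives

$$\|D^{\rm new}\|_\mu\le\tfrac12\|D\|_\mu+18\beta+4\nu.$$

Initially, $\|D\|_\mu\le\|G\|_F\le\nu/\eta$, by (N1) and $\|A\|\le1$. After the last round we therefore have $\|D\|_\mu\le36\beta+9\nu\le41\beta$, since $\nu\le\beta/2$.

The error on a row interval of level $\ell+1$ is assembled from four such families, one for each half of the rows and each value of $i$. The spectral norm of a block matrix is at most the Euclidean norm of the list of its blocks' spectral norms. The new error thus has norm at most $82\beta\le\beta_{\ell+1}-\nu$. This proves (D.2).

### D.6. Output and cost

At level $h$, we have $\hat A_{IJ}-A_{IJ}=(\hat Z_{IJ}-Z_{IJ})G_J^\dagger$. This matrix has $r$ columns and spectral norm at most $2\beta_h$. Summing over the $N$ cells gives

$$\|\hat A-A\|_F\le2\beta_h\sqrt{rN}=8N\sqrt r\,(N/r)^7\eta\le8N^8\eta.$$

The number of queries is $s+2hKs\lceil\log_2(1/\eta)\rceil$, which is of the stated order.

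Above level $0$, each $\hat Z_{IJ}$ equals $\operatorname{diag}(W_{I_0J^+},W_{I_1J^+})$ times a matrix of size at most $2r\times s$. We store only that small matrix. Its SVD gives

$$W_{IJ}=\operatorname{diag}(W_{I_0J^+},W_{I_1J^+})\,T_{IJ},$$

with $T_{IJ}$ of size at most $2r\times r$. As in Lemma 2.2, it follows that $\hat A\in\mathcal B_r$.

We store $H_{IJ}$ in the basis $W_{IJ}$. Processing one query then takes one application of the map $(c_{IJ})\mapsto(\sum_JW_{IJ}c_{IJ})_I$ and one of its adjoint. The last display reduces this map to that of the previous level in $O(r^2N)$ operations, so each application costs $O(r^2NL)$. The $hN$ small SVDs also fit within the stated total. ∎

## Appendix E. Proof of Corollary 5.3

In this appendix, $c$ and $C$ denote positive constants that depend only on the amplitudes and phases.

### E.1. Approximation of a cell

We use the phase splitting of [4]. Let $(I,J)$ be a cell with $|I|=n$, and put $x_I=\min I/N$ and $y_J=\min J/N$. Write

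$$\Phi_m(x,y)=\Phi_m(x,y_J)+\Phi_m(x_I,y)-\Phi_m(x_I,y_J)+R_m(x,y).$$

The remainder is a double integral of $\partial_x\partial_y\Phi_m$. Hence $|NR_m(x,y)|\le C$ for $y\in[y_J,y_J+1/n]$ and for complex $x$ within distance $cn/N$ of $[x_I,x_I+n/N]$. On that region, $x\mapsto\alpha_m(x,y)\,\mathrm e(NR_m(x,y))$ is holomorphic and bounded by $C$.

A function bounded by $C$ and holomorphic in a fixed complex neighbourhood of $[-1,1]$ has polynomial approximations of degree less than $p$ with uniform error $O(e^{-cp})$ on $[-1,1]$ [20, Theorem 8.2]. Define

$$S^m_{IJ}=\Big\{\big(u(j)\,\mathrm e(N\Phi_m(j/N,y_J))\big)_{j\in I}\ :\ u\text{ a polynomial of degree}<p\Big\}.$$

Let $P^m_{IJ}$ project onto $S^m_{IJ}$, and let $P_{IJ}$ project onto $\sum_mS^m_{IJ}$. After rescaling the interval, the approximation result gives

$$\operatorname{rank}P_{IJ}\le Mp,\qquad\|A_{IJ}-P_{IJ}A_{IJ}\|\le C\sqrt N e^{-cp}.\tag{E.1}$$

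### E.2. An oscillatory sum

Let $\psi$ be a real sequence whose increments $\delta_j=\psi(j+1)-\psi(j)$, $j\in I$, are at distance at least $\theta$ from $\mathbb Z$ and have total variation at most $C\theta$. We claim that, for polynomials $u,v$ of degree less than $p$ and of unit norm in $\ell_2(I)$,

$$\Big|\sum_{j\in I}u(j)\overline{v(j)}\,\mathrm e(\psi(j))\Big|\le\frac{Cp^3}{n\theta}.\tag{E.2}$$

We follow the proof of the Kusmin–Landau inequality [9, Theorem 2.1]. Put $w_j=(\mathrm e(\delta_j)-1)^{-1}$, so that

$$\mathrm e(\psi(j))=w_j\big(\mathrm e(\psi(j+1))-\mathrm e(\psi(j))\big).$$

The sequence $w_j$ has modulus and total variation at most $C/\theta$. Summation by parts bounds every partial sum of $\mathrm e(\psi(j))$ by $C/\theta$.

Next, $\max_I|u|^2\le Cp^2/n$. This is trivial if $n\le16p^2$. Otherwise, Markov's inequality [2, Section 5.1] gives $|u'|\le2p^2\|u\|_\infty/(n-1)$ on the real interval spanned by $I$, where $\|u\|_\infty$ is the maximum on that interval. So $|u|\ge\|u\|_\infty/2$ at $cn/p^2$ or more points of $I$, and the bound follows. The same holds for $v$.

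The real and imaginary parts of $u\bar v$ are polynomials of degree less than $2p$. Each therefore has at most $2p$ monotone pieces as a sequence on $I$. Thus $u\bar v$ has modulus and total variation at most $Cp^3/n$ on $I$. A second summation by parts proves (E.2).

### E.3. Incoherence

Fix $I$ and $m$. Take $J\ne J'$ with $|y_J-y_{J'}|=d/n\le c_0$, where $c_0$ is a small constant, and set

$$\psi(j)=N\Phi_m(j/N,y_J)-N\Phi_m(j/N,y_{J'}).$$

Since $\partial_x\partial_y\Phi_m$ does not vanish, the increments satisfy $cd/n\le|\delta_j|\le1/2$. They also satisfy $|\delta_{j+1}-\delta_j|\le Cd/(nN)$. By (E.2), $\|P^m_{IJ}P^m_{IJ'}\|\le Cp^3/d$.

Split the intervals $J$ into a constant number of groups, in each of which the points $y_J$ differ by at most $c_0$. For one group, the norm of $\sum_JP^m_{IJ}$ equals that of the block Gram matrix of orthonormal bases of the spaces $S^m_{IJ}$. The latter is at most its largest row sum of block norms. Adding the groups gives

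$$\Big\|\sum_JP^m_{IJ}\Big\|\le Cp^3\log N.$$

For $m\ne m'$, apply (E.2) to $\psi(j)=N(\Phi_m-\Phi_{m'})(j/N,y_J)$. By the separation hypothesis, the mean value theorem and compactness, $\theta$ can be taken constant. Hence $\|P^m_{IJ}P^{m'}_{IJ}\|\le Cp^3/n$.

If $n\ge C'p^3$ for a large constant $C'$, these norms are at most $1/(2M)$. The joint Gram matrix of orthonormal bases of $S^1_{IJ},\dots,S^M_{IJ}$ is then at least $\mathrm{Id}/2$, so $P_{IJ}\preceq2\sum_mP^m_{IJ}$. If $n<C'p^3$, there are only $n$ intervals $J$. In both cases,

$$\Big\|\sum_JP_{IJ}\Big\|\le Cp^3\log N.\tag{E.3}$$

### E.4. Choice of parameters

Choose $C_0\ge1$ with $\|A\|\le C_0N$, and put $\eta=\varepsilon/(8C_0N^9)$. By (E.1) and (E.3), a degree $p=O(\log(N/\varepsilon))$ makes $A/(C_0N)$ an $(r,\mu,\eta)$-incoherent matrix, with $r=O(p)$ a power of two and $\mu=O(p^3\log N)$.

If $r^2<N$, Theorem 5.2 gives error at most $\varepsilon$ after rescaling, with the stated numbers of queries and operations. If $r^2\ge N$, querying all $N$ columns already meets these bounds. ∎
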